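# WHEN ELLIPSOIDS GIVE THE STEEPEST DESCENT IN MULTISTATE CONTROL PROBLEMS IN THE COEFFICIENTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** For control problems in the coefficients with $k$ state equations, Casado-Díaz, Couce-Calvo, and Martín-Gómez obtained admissible directions by inserting small inclusions of a material $B$ in a material $A$, and asked which shape gives the steepest descent. For fixed symmetric positive definite $A$ and $B$, in any dimension, we give a necessary and sufficient condition for an ellipsoid, possibly degenerate, to be a best shape for all values of the state and adjoint gradients. The condition is explicit in $k$ and the eigenvalues of $A^{-1}B$, and it allows $B-A$ to be indefinite. Whenever it fails, which can happen with two states in dimension three, we construct shapes that beat every ellipsoid for suitable gradients. For $B-A$ invertible, we deduce exactly when the classical trace bounds describe all these directions, and all the mixtures of $A$ and $B$.

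**Key words.** control in the coefficients, admissible directions, polarization tensor, $G$-closure

**AMS subject classifications.** 49K20, 35B27

## 1. Introduction

Let $\Omega\subset\mathbf R^N$, $N\ge2$, be bounded and open, and let $M(\Omega)$ be a set of symmetric matrix functions which are uniformly elliptic and bounded. Many questions of design and identification take the form

$$\min_{A\in M(\Omega)}J(y_1,\dots,y_k),\qquad -\operatorname{div}A\nabla y_i=f_i,\quad y_i\in H^1_0(\Omega),\tag{1.1}$$

with $J$ Fréchet differentiable. Define $p_i\in H_0^1(\Omega)$ by $-\operatorname{div}A\nabla p_i=\partial_iJ$. The derivative of the cost in a direction $H$ is then $-\int_\Omega H:C\,dx$, where

$$C=\frac12\sum_{i=1}^k(\nabla y_i\otimes\nabla p_i+\nabla p_i\otimes\nabla y_i).\tag{1.2}$$

Suppose that $M(\Omega)$ is closed for the $H$-convergence and local, that is, defined by a measurable pointwise constraint. The main theorem of Casado-Díaz, Couce-Calvo, and Martín-Gómez [4, Theorem 4.5] associates an admissible direction $H_T$ with every $A,B\in M(\Omega)$ and every bounded set $T$ of positive measure in a subspace $W$. This direction is the polarization tensor of an inclusion of $B$ in $A$ with shape $T$. It is defined through a partial differential equation, which is solved in [4] for one ellipsoid in each subspace. The choice of $W$ and $T$ maximizing $H_T:C$ is left open there [4, section 1 and Remark 4.9]. This is the question we study. It is pointwise, so we regard $A$, $B$, and $C$ as fixed matrices and let only the shape vary.

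Variations in strips and ellipses go back to Lurie [8]; see also [5]. Wachsmuth [15] derives a maximum principle with general inclusions, credits related results to Raitums, and optimizes over ellipses for scalar coefficients in the plane. For one state, simple layers are known to suffice (see [14]). For isotropic materials, sharp bounds on polarization tensors are due to Lipton [7] and to Capdeboscq and Vogelius [3].

The closest results concern mixtures with fixed proportions. If $B-A$ is definite, Grabovsky [6] proved that these are described by the trace bounds of Milton and Kohn [11], which extend those of [9], [13]. In the plane no ordering is needed, by work of Grabovsky and Nesi; see [2, section 6]. In both cases the dilute limit shows that an ellipsoid is always a best shape. For unordered anisotropic materials and $N\ge3$, bounds are available [10], [12], but we know of no characterization.

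To state our result, let $b_1\le\dots\le b_r$ be the eigenvalues of $A^{-1}B$ which differ from $1$. Put

$$n=\min\{k,r\},\qquad \nu=\begin{cases}1&\text{if }n<N,\\ N-1&\text{if }n=N.\end{cases}\tag{1.3}$$

For positive numbers $t_i$, write $(t_1,\dots,t_m)\in\Gamma_\nu$ if

$$\sum_{i}(t_i-1)v_i^2+\frac1\nu\Big(\sum_iv_i\Big)^2\ge0\qquad\forall v\in\mathbf R^m.\tag{1.4}$$

Theorem 5.6 says that *the supremum of $H_T:C$ is attained at an ellipsoid of some subspace, for every $C$ of the form (1.2), if and only if*

$$(\mathrm S_k^+)\quad(b_1,\dots,b_n)\in\Gamma_\nu\qquad\text{or}\qquad(\mathrm S_k^-)\quad(b_r^{-1},\dots,b_{r-n+1}^{-1})\in\Gamma_\nu.$$

For example, take $A=I$ and $B=\operatorname{diag}(t,2,2)$ with $0<t<1$. Ellipsoids suffice for two states exactly when $t\ge1/2$, and for three or more states exactly when $t\ge3/4$.

After fixing the notation, we construct explicit directions in section 3. Section 4 contains the bounds which give the sufficiency. They rest on the translation method of Murat and Tartar [13] and of Lurie and Cherkaev [9]. The necessity is proved in section 5 by three constructions, which together cover every pair violating the condition.

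In section 6 we return to (1.1). For $B-A$ invertible, we also find the exact range of validity of the description in [6]. When the condition fails we do not determine all the directions, but we prove two results which apply beyond it. We compute the steepest direction for a family of data, and we show that for $C\le0$ ellipsoids always give at least half of the best shape-dependent gain.

## 2. Notation

The orthogonal projection on a subspace $V$ is $P^V$, and $X_V=P^VX|_V$. A symmetric matrix is *supported in* $V$ if its range lies in $V$, and we then identify it with $X_V$. We write $X:Y=\operatorname{tr}X^tY$ and $|X|^2=X:X$. A *coordinate subspace* is one spanned by vectors of the standard basis $e_1,\dots,e_N$.

Except in Proposition 6.1, $A\ne B$ are constant symmetric positive definite matrices. We set $D=B-A$ and $d_i=b_i-1$.

By $\mathcal C_k$ we denote the symmetric matrices with at most $k$ positive and at most $k$ negative eigenvalues. Since the symmetric part of $(u+v)\otimes(u-v)$ is $u\otimes u-v\otimes v$, these are exactly the matrices (1.2) formed with arbitrary vectors.

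Property (1.4) is preserved when entries are deleted or increased, and $\Gamma_\nu\subset\Gamma_1$. A single number always belongs to $\Gamma_1$, and $(t_1,t_2)\in\Gamma_1$ means $t_1t_2\ge1$. If no $t_i$ equals $1$, then (1.4) holds if and only if either all $t_i>1$, or

$$\text{exactly one }t_i\text{ is less than }1\quad\text{and}\quad\nu+\sum_i\frac1{t_i-1}\le0.\tag{2.1}$$

Indeed, $v=e_i-e_j$ excludes two entries below $1$. If only $t_1<1$, the minimum of (1.4) for $v_1=1$ is $t_1-1+\big(\nu+\sum_{i\ge2}(t_i-1)^{-1}\big)^{-1}$.

Finally, $\mathcal M_\theta$ is the set of constant matrices which are $H$-limits of sequences $A+D\chi_m$, where the $\chi_m$ are characteristic functions converging weakly-$*$ to the constant $\theta$.

## 3. Explicit directions

**Definition 3.1.** A *shape* is a bounded measurable set $T$ of positive measure in a subspace $W\neq\{0\}$. We normalize the measure of $W$ so that $T$ has mass one, write $\int$ for the integral over $W$, and put $\bar g=\int_Tg$ and $\sigma=A+D\chi_T$. Let $\mathcal G$ be the space of gradients in $L^2(W,W)$. For $q\in\mathbf R^N$, define $g_q\in\mathcal G$ by

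$$\int\sigma g_q\cdot g=q\cdot\bar g\qquad\forall g\in\mathcal G,\tag{3.1}$$

and set

$$Z_Tq=\bar g_q,\qquad H_T=D-DZ_TD.$$

The closures of the sets of all $Z_T$ and of all $H_T$ are denoted by $\mathcal Z$ and $\mathcal P$.

The corrector $\hat w_i$ of [4, (4.4)] has gradient $-g_{De_i}$. Hence $H_T$ is the direction of [4, Theorem 4.5].

By (3.1), $Z=Z_T$ is symmetric. Given a matrix $Q$, let $G$ be the field with columns $g_{Qe_i}$, and let $F=\chi_TQ-\sigma G$. Then

$$\bar G=ZQ,\quad\int\sigma G:G=\bar G:Q,\qquad \bar F=Q-B\bar G,\quad\int\sigma^{-1}F:F=B^{-1}\bar F:Q.\tag{3.2}$$

In particular, $0\le Z\le B^{-1}$. At a frequency $\zeta\in W$, the Fourier transform of $G$ has its columns parallel to $\zeta$, and that of $F$ has its columns orthogonal to $\zeta$.

We parametrize these matrices by a fractional linear map familiar in the theory of composites [10]. Put

$$\mathcal I=\{L:\ 0\le L\le A^{-1}\},\qquad\Delta=\{L\ge0:\ A:L=1\}\subset\mathcal I,$$

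$$K_L=(I+LD)^{-1},\qquad Z(L)=K_LL,\qquad H(L)=D-DZ(L)D=DK_L.$$

If $D$ is invertible, then $H(L)=(D^{-1}+L)^{-1}$.

**Lemma 3.2.** *The map $L\mapsto Z(L)$ is a homeomorphism from $\mathcal I$ onto $\{0\le Z\le B^{-1}\}$. It preserves ranges, and both it and its inverse are increasing. If $L$ and $L+t\xi\otimes\xi$ belong to $\mathcal I$, then*

$$Z(L+t\xi\otimes\xi)=Z(L)+\frac{t\,K_L\xi\otimes K_L\xi}{1+tH(L)\xi\cdot\xi},\tag{3.3}$$

*and the denominator is positive.*

*Proof.* The matrix $I+L^{1/2}DL^{1/2}=(I-L^{1/2}AL^{1/2})+L^{1/2}BL^{1/2}$ is positive definite. Thus $\det(I+LD)>0$, and $Z(L)=L^{1/2}(I+L^{1/2}DL^{1/2})^{-1}L^{1/2}$ has the same range $U$ as $L$. On $U$,

$$Z(L)^{-1}-B_U=L^{-1}-A_U.\tag{3.4}$$

This gives the bijection, whose inverse is obtained by exchanging $A$ and $B$. It also gives the monotonicity, first for invertible matrices and then by continuity. Formula (3.3) is the Sherman–Morrison formula, and its denominator is a quotient of two positive determinants. $\square$

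We use the following classical facts; see [1], [10], [13], [14].

**(a) Ellipsoids.** If $T$ is an ellipsoid of $W$, there is $L\in\Delta$ with range $W$, depending on $A$ and $T$ but not on $B$, such that $Z_T=Z(L)$. Every $L\in\Delta$ arises in this way. Intervals, which we call *layers*, give $Z_T=\xi\otimes\xi/(B\xi\cdot\xi)$.

**(b) Lamination.** If $\sigma_i\in\mathcal M_{\theta_i}$, $t\in[0,1]$, and $\eta\ne0$, then $\mathcal M_{t\theta_1+(1-t)\theta_2}$ contains

$$t\sigma_1+(1-t)\sigma_2-t(1-t)\frac{(\sigma_1-\sigma_2)\eta\otimes(\sigma_1-\sigma_2)\eta}{((1-t)\sigma_1+t\sigma_2)\eta\cdot\eta}.$$

**(c) Sequential laminates.** Let $D$ be invertible, $0<\theta<1$, and $L\in\mathcal I$. The matrix $\sigma_\theta(L)=A+\theta H((1-\theta)L)$ satisfies

$$\theta(\sigma_\theta(L)-A)^{-1}=D^{-1}+(1-\theta)L,\qquad(1-\theta)(\sigma_\theta(L)-B)^{-1}=-D^{-1}+\theta Z(L).\tag{3.5}$$

By Tartar's formula it belongs to $\mathcal M_\theta$ if $A:L=1$ or $B:Z(L)=1$. Moreover, every element of $\mathcal M_\theta$ lies between the harmonic mean $\sigma_\theta(A^{-1})$ and the arithmetic mean $\sigma_\theta(0)$.

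For a symmetric matrix $\Sigma$, define

$$s(\Sigma)=\max_{Z\in\mathcal Z}\Sigma:Z,\qquad s_{\rm ell}(\Sigma)=\max_{L\in\Delta}\Sigma:Z(L),\qquad s_{\rm lam}(\Sigma)=\max_{\xi\ne0}\frac{\Sigma\xi\cdot\xi}{B\xi\cdot\xi}.$$

Then $s_{\rm lam}\le s_{\rm ell}\le s$, and

$$\sup_TH_T:C=D:C+s(-DCD).\tag{3.6}$$

So an ellipsoid is a best shape exactly when $s=s_{\rm ell}$ at $\Sigma=-DCD$.

A linear change of variables $R$ maps the cylinders $T+W^\perp$ to cylinders. It acts on $A,B,\Sigma$ by $X\mapsto RXR^t$, and on $C,L,Z$ by $X\mapsto R^{-t}XR^{-1}$. We can therefore assume that $A$ and $B$ are diagonal and that either one of them is $I$.

Our directions will come from filling an ellipsoid with a mixture. For the use of composite trial inclusions, see [5].

**Lemma 3.3.** *Let $D$ be invertible, $0<\theta<1$, $L\in\Delta$, and $L'\ge0$, with $L'+\theta L\in\mathcal I$. If $\sigma_*=A+\theta H(L')$ belongs to $\mathcal M_\theta$, then $Z(L'+\theta L)\in\mathcal Z$.*

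*Proof.* Put $D_*=\sigma_*-A$. Since $H(L'+\theta L)=\theta^{-1}D_*(I+LD_*)^{-1}$, it suffices to show that the latter matrix lies in $\mathcal P$ for every $L\in\Delta$. By continuity we may assume that $L$ corresponds to an open ellipsoid $E$ of $\mathbf R^N$.

Take $\chi_m$ generating $\sigma_*$, and put $T_m=E\cap\{\chi_m=1\}$ and $\sigma_m=A+D\chi_{T_m}$. For $e\in\mathbf R^N$, let $\nabla w_m\in L^2(\mathbf R^N)^N$ solve $\operatorname{div}\sigma_m(e+\nabla w_m)=0$. These gradients are bounded, so a subsequence converges weakly to some $\nabla w$. As $H$-convergence does not depend on boundary conditions, the fluxes converge weakly to $\sigma_*(e+\nabla w)$ in $E$. Outside $E$ the coefficient is $A$. Hence $w$ is the corrector of the inclusion $E$ filled with $\sigma_*$, and

$$H_{T_m}e=\frac1{|T_m|}\int_E(\sigma_m-A)(e+\nabla w_m)\,dz\longrightarrow\frac1{\theta|E|}\int_ED_*(e+\nabla w)\,dz.$$

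By (a), applied to the pair $(A,\sigma_*)$, the limit is $\theta^{-1}D_*(I+LD_*)^{-1}e$. $\square$

The region between the two families of sequential laminates is

$$\mathcal R=\{L\in\mathcal I:\ (A:L-1)(B:Z(L)-1)\le0\}.$$

As in the ordered case [6], it can be filled by lamination.

**Lemma 3.4.** *If $D$ is invertible and $L\in\mathcal R$, then $\sigma_\theta(L)\in\mathcal M_\theta$ for all $\theta\in(0,1)$, and $Z(L)\in\mathcal Z\cap\operatorname{conv}Z(\Delta)$.*

*Proof.* Call $L$ *good* if $\sigma_\theta(L)\in\mathcal M_\theta$ for all $\theta$ and $Z(L)\in\operatorname{conv}Z(\Delta)$. By (c), this holds when $A:L=1$. It also holds when $B:Z(L)=1$, since $Z(L)$ is then a convex combination of layers.

For general $L\in\mathcal R$ we use induction on the rank, noting that $0\notin\mathcal R$. Name the functions $A:L$ and $B:Z(L)$ as $\varphi_1,\varphi_2$, in such a way that $\varphi_1(L)\le1\le\varphi_2(L)$. Take $\xi\ne0$ in the range of $L$. Both functions increase along $L_t=L+t\xi\otimes\xi$.

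By (3.4), both are at least $1$ when $A^{-1}-L_t$ becomes singular. So there is $t_+\ge0$ with $L_{t_+}\in\mathcal I$ and $\varphi_1(L_{t_+})=1$. Decreasing $t$ from zero, we reach a first $t_-\le0$ at which either $\varphi_2=1$ or the rank drops, and $L_{t_-}\in\mathcal R$. Hence both $L_{t_\pm}$ are good.

By (3.3), $Z(L_t)$ and $\sigma_\theta(L_t)$ move monotonically along lines of rank-one direction. By (b), the laminates of two matrices with rank-one difference fill the segment between them. Thus $L$ is good.

Finally, Lemma 3.3 gives $Z((1-\theta)L+\theta L_0)\in\mathcal Z$ for any $L_0\in\Delta$, and we let $\theta\to0$. $\square$

## 4. Bounds for arbitrary shapes

On square matrices we consider the classical quadratic form

$$\omega(G)=|G|^2+(\operatorname{tr}G)^2-\operatorname{tr}(G^2)=(\operatorname{tr}G)^2+\sum_{i<j}(G_{ij}-G_{ji})^2.$$

**Lemma 4.1.** *We have $\omega(G)=|G|^2$ if $\operatorname{rank}G\le1$, and $\omega(G)\le\mu|G|^2$ if $\operatorname{rank}G\le\mu$. If $\Theta$ is symmetric and its list of eigenvalues belongs to $\Gamma_\mu$, then*

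$$(\Theta-I)G:G+\mu^{-1}\omega(G)\ge0\qquad\forall G.\tag{4.1}$$

*Proof.* The first assertion is immediate. The second follows from the singular value decomposition and the Cauchy–Schwarz inequality, since $\omega^{1/2}$ is a seminorm. In an eigenbasis of $\Theta$, the left side of (4.1) is the sum of the values of the form (1.4), with $\mu$ in place of $\nu$, at $v=(G_{ii})_i$ and at the vectors $v=G_{ij}e_i-G_{ji}e_j$, $i<j$. $\square$

We apply the first two assertions to the real and imaginary parts of Fourier transforms, and integrate by Plancherel's theorem.

Assume that $A$ and $B$ are diagonal, and fix a shape. For a coordinate subspace $V$, let $\mathcal G^V$ be the $L^2$-closure of $P^V\mathcal G$. Define $Z^V$ by (3.1) with $\mathcal G^V$ in place of $\mathcal G$. This matrix is supported in $V$, and

$$Z^Vq\cdot q=\max_{g\in\mathcal G^V}\Big(2q\cdot\bar g-\int\sigma g\cdot g\Big).$$

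Since $\sigma$ is diagonal, for orthogonal coordinate subspaces $V_1,V_2$ (possibly zero) we get

$$Z_Tq\cdot q\le Z^{V_1}q\cdot q+Z^{V_2}q\cdot q\qquad\forall q\in V_1\oplus V_2.\tag{4.2}$$

**Proposition 4.2.** *Let $A=I$, let $B$ be diagonal, let $V$ be a coordinate subspace, and let $1\le m\le\dim V$. Let $\Sigma$ be supported in $V$, have at most $m$ positive eigenvalues, and not be negative definite on $\mathbf R^N$. Let $0\le Z\le Z^V$.*

(i) *If the $m$ smallest eigenvalues of $B_V$ form a list in $\Gamma_1$, then $\Sigma:Z\le s_{\rm ell}(\Sigma)$.*

(ii) *If the $m$ smallest eigenvalues of $B_V^{-1}$ form a list in $\Gamma_1$, then $\Sigma:Z\le s_{\rm lam}(\Sigma)$.*

*Proof.* In case (ii) we first make the diagonal change of variables which turns $B$ into $I$. It commutes with $P^V$. In both cases, the $m$ smallest eigenvalues of $\Theta_V$ now form a list in $\Gamma_1$ for $\Theta=A$ and for $\Theta=B$.

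Let $\Pi$ be the spectral projection of $Z^{1/2}\Sigma Z^{1/2}$ for its positive eigenvalues. Put $Z'=Z^{1/2}\Pi Z^{1/2}$ and let $U$ be the range of $Z'$. Then

$$Z'\le Z^V,\qquad\Sigma:Z\le\Sigma:Z',\qquad\Sigma_U>0,\qquad\dim U\le m.$$

If $U=\{0\}$ we are done, because $s_{\rm lam}(\Sigma)\ge0$. Otherwise, for matrices $G$ with columns in $V$, define

$$\Psi_\Theta(G)=\Theta G:G-|G_U|^2+\omega(G_U),\qquad\Theta\in\{A,B\}.$$

We have $\Theta G:G\ge\tilde\Theta G_U:G_U$, where $\tilde\Theta=((\Theta^{-1})_U)^{-1}$. By interlacing, the $i$th smallest eigenvalue of $\tilde\Theta$ is at least that of $\Theta_V$. Therefore (4.1) gives $\Psi_\Theta\ge0$.

Let $X$ be symmetric and supported in $U$. Choose $Q$ with $Z^VQ=X$, and let $G$ be the corresponding field with columns in $\mathcal G^V$. Then $\bar G=X$. Since $Z'\le Z^V$,

$$\int\sigma G:G=2X:Q-Z^VQ:Q\le2X:Q-Z'Q:Q\le (Z')^{-1}X:X,$$

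the inverse being taken on $U$. The columns of the Fourier transform of $G_U$ are parallel to $P^U\zeta$, so $\int|G_U|^2=\int\omega(G_U)$. We discard the integral outside $T$ and use Jensen's inequality in $T$. This yields

$$(Z')^{-1}X:X\ge\int\Psi_\sigma(G)\ge\Psi_B(X)=(B-I)X:X+(\operatorname{tr}X)^2.\tag{4.3}$$

In case (ii), $B=I$ and the choice $X=Z'$ gives $\operatorname{tr}Z'\le1$. Hence $\Sigma:Z'\le s_{\rm lam}(\Sigma)$.

In case (i), the choice $X=\xi\otimes\xi$ shows that $(Z')^{-1}-D_U\ge I$ on $U$. Let $L'$ be the inverse of this matrix, so that $Z'=Z(L')$. Taking $X=L'$ gives $\operatorname{tr}L'\le1$. Then $L=L'/\operatorname{tr}L'$ belongs to $\Delta$, and $Z(L)-Z'$ is nonnegative and supported in $U$. Since $\Sigma_U>0$, we obtain $\Sigma:Z'\le\Sigma:Z(L)$. $\square$

**Proposition 4.3.** *Let $D$ be invertible, and let $L\in\mathcal I$ be such that $Z=Z(L)\in\mathcal Z$. Then*

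$$A:L\le1\le B:Z\quad\text{under }(\mathrm S_N^+),\qquad B:Z\le1\le A:L\quad\text{under }(\mathrm S_N^-).$$

*Proof.* By continuity, assume $Z=Z_T$. With the notation of (3.2), let $(\Phi,\Theta,\mu)$ be either $(G,\sigma,1)$ or $(F,\sigma^{-1},N-1)$. Let $\Theta_1$ be the value of $\Theta$ on $T$. If both values of $\Theta$ have their lists of eigenvalues in $\Gamma_\mu$, then Lemma 4.1 and Jensen's inequality give

$$\int\Theta\Phi:\Phi-(\Theta_1-I)\bar\Phi:\bar\Phi\ge\mu^{-1}(\operatorname{tr}\bar\Phi)^2.\tag{4.4}$$

We use two normalizations:

1. $A=I$ and $Q=I+DL$, so that $\bar G=L$ and $\bar F=I-L$.
2. $B=I$ and $Q=I$, so that $\bar G=Z$ and $\bar F=I-Z$.

In all four cases, (3.2) shows that the left side of (4.4) equals $\operatorname{tr}\bar\Phi$. For $F$ in the first normalization, this follows from $Q=\bar F+BL$ and $\bar F+L=I$. Consequently $\operatorname{tr}\bar\Phi\le\mu$.

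Under $(\mathrm S_N^+)$, (4.4) applies to $G$ in the first normalization and to $F$ in the second. Under $(\mathrm S_N^-)$, it applies to $G$ in the second and to $F$ in the first. These are the four inequalities. $\square$

## 5. The sharp criterion

In this section $A=I$ and $B=\operatorname{diag}(b_1,\dots,b_N)$. Until Theorem 5.6 the entries may be in any order. We begin with the best ellipsoid.

**Lemma 5.1.** (i) *If $\Sigma$ is diagonal, then $s_{\rm ell}(\Sigma)$ is attained at a diagonal $L$.*

(ii) *If $\Sigma$ is supported in a coordinate subspace $V$ and has a positive eigenvalue, then $s_{\rm ell}(\Sigma)$ is attained at some $L$ supported in $V$.*

(iii) *If $b_ib_j\le1$ for all $i\ne j$, then $B:Z(L)\le1$ on $\Delta$. The same holds with both inequalities reversed.*

*Proof.* Suppose that $e_j$ is an eigenvector of $\Sigma$ and that $L$ is a maximizer with $Le_j\ne0$. Write

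$$L=L'+t\xi\otimes\xi,\qquad \xi=\frac{Le_j}{|Le_j|},\qquad t=\frac{|Le_j|^2}{Le_j\cdot e_j}.$$

Then $L'\ge0$ and $L'e_j=0$. For every unit vector $\zeta$, the matrix $L'+t\zeta\otimes\zeta$ is in $\Delta$, and (3.3) gives

$$\Sigma:Z(L'+t\zeta\otimes\zeta)=\Sigma:Z(L')+\frac{t\,\Sigma K_{L'}\zeta\cdot K_{L'}\zeta}{|\zeta|^2+tH(L')\zeta\cdot\zeta}.$$

Both quadratic forms are block diagonal for $\mathbf Re_j\oplus e_j^\perp$, and the denominator is positive definite. So the quotient is maximal at $e_j$ or at a vector orthogonal to $e_j$. More precisely, its value at $\xi$ is at most its value at one of the two components of $\xi$. Replace $\xi$ by that component, normalized. This gives a maximizer having $e_j$ as an eigenvector, and any other $e_i$ which was an eigenvector of $L$ remains one. Repeating the operation proves (i).

For (ii), apply it to all $e_j\notin V$. We get a maximizer with $\Sigma:Z(L)=\Sigma:Z(L_V)$. Suppose $t=1-\operatorname{tr}L_V>0$. Choose a unit $\xi\in V$ with $\Sigma K_{L_V}\xi\cdot K_{L_V}\xi>0$. By (3.3), $L_V+t\xi\otimes\xi$ gives a larger value, a contradiction.

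For (iii), by (i) with $\Sigma=\pm B$ we may take $L=\operatorname{diag}(l_i)$. Then

$$B:Z(L)=\sum_i\phi_{b_i}(l_i),\qquad\phi_c(t)=\frac{ct}{1-t+ct},$$

and $\phi_c(t)$ increases with $c$. Let $b_j$ be the largest entry and $c=\max\{1,b_j\}$. Then $b_i\le1/c$ for $i\ne j$. The function $\phi_{1/c}$ is convex and vanishes at zero, so the sum is at most $\phi_c(l_j)+\phi_{1/c}(1-l_j)=1$. For the reverse inequality, take the smallest entry and $c=\min\{1,b_j\}$, and use concavity. $\square$

In the next four statements $D$ is invertible. The first is a second-order variation of an ellipsoid. We fill it with alternating layers of two mixtures, both close to pure $B$.

**Lemma 5.2.** *Let $L\in\Delta$ have rank at least two. Let $Y$ be symmetric with $L\pm Y\ge0$, let $\tau=\operatorname{tr}Y$, and let $\eta\ne0$. For small $\varepsilon>0$ there is $L_\varepsilon\in\mathcal I$ with $Z(L_\varepsilon)\in\mathcal Z$ and*

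$$L_\varepsilon=L+\varepsilon^2X+O(\varepsilon^3),\qquad X=\frac{(\tau\eta+YD\eta)\otimes(\tau\eta+YD\eta)}{B\eta\cdot\eta}-\tau Y-YDY.$$

*If $\tau=0$, then $L_\varepsilon$ is supported in the range of $L$.*

*Proof.* Put $L^\pm=\varepsilon(L\pm Y)$ and $\theta^\pm=1-\operatorname{tr}L^\pm=1-\varepsilon\mp\varepsilon\tau$. By (c), $\sigma^\pm=I+\theta^\pm H(L^\pm)$ belongs to $\mathcal M_{\theta^\pm}$. Their half sum and half difference are

$$\sigma^0=B+O(\varepsilon),\qquad S=-\varepsilon D(\tau I+YD)+O(\varepsilon^2).$$

Laminate $\sigma^+$ and $\sigma^-$ in equal proportions with normal $\eta$. By (b), the result is $I+(1-\varepsilon)(D-DZ_\varepsilon D)\in\mathcal M_{1-\varepsilon}$, where

$$(1-\varepsilon)Z_\varepsilon=\frac{\theta^+Z(L^+)+\theta^-Z(L^-)}2+\frac{D^{-1}S\eta\otimes D^{-1}S\eta}{\sigma^0\eta\cdot\eta}\ge0.$$

From $Z(L^\pm)=L^\pm-L^\pm DL^\pm+O(\varepsilon^3)$ we obtain

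$$Z_\varepsilon=\varepsilon L+\varepsilon^2(X-LDL)+O(\varepsilon^3).$$

Thus $Z_\varepsilon=Z(L'_\varepsilon)$ with $0\le L'_\varepsilon=\varepsilon L+\varepsilon^2X+O(\varepsilon^3)$. Set $L_\varepsilon=L'_\varepsilon+(1-\varepsilon)L$. It belongs to $\mathcal I$ for small $\varepsilon$ because $L<I$, and Lemma 3.3 applies.

If $\tau=0$, then $D^{-1}S=-\frac{1-\varepsilon}2(Z(L^+)-Z(L^-))D$. The ranges of $L^\pm$ lie in that of $L$, so the same is true of $Z_\varepsilon$ and $L_\varepsilon$. $\square$

**Proposition 5.3.** *Let $W$ be a two-dimensional subspace with $\det B_W=1$ and $BW\ne W$. Then $s(\Sigma_t)>s_{\rm ell}(\Sigma_t)$ for $\Sigma_t=P^WBP^W-tP^{W^\perp}$ and $t$ large.*

*Proof.* By Lemma 5.1(iii), applied in $W$, we have $B:Z(L)=1$ for every $L\in\Delta$ supported in $W$. As $t\to\infty$, every limit of maximizers for $s_{\rm ell}(\Sigma_t)$ is supported in $W$. Therefore $s_{\rm ell}(\Sigma_t)\to1$.

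Apply Lemma 5.2 with $L=\frac12P^W$ and a trace-free $Y$ such that $Y^2=\frac14P^W$. Then

$$4\operatorname{tr}X=\frac{|P^WD\eta|^2}{B\eta\cdot\eta}-\operatorname{tr}D_W.$$

The maximum of the quotient is the largest eigenvalue of $(DB^{-1}D)_W=B_W+(B^{-1})_W-2I$. By the Cayley–Hamilton theorem, $B_W+(B_W)^{-1}-2I=(\operatorname{tr}D_W)I$. So the maximum of $4\operatorname{tr}X$ is the largest eigenvalue of

$$(B^{-1})_W-(B_W)^{-1}.$$

By the Schur complement formula, this matrix is nonnegative and vanishes only if $BW=W$. We can thus choose $\eta$ with $\operatorname{tr}X>0$.

Fix $\varepsilon$ small. Then $L_\varepsilon$ is supported in $W$ and $\operatorname{tr}L_\varepsilon>1$. Consequently, for every $t$,

$$s(\Sigma_t)\ge B:Z(L_\varepsilon)>B:Z(L_\varepsilon/\operatorname{tr}L_\varepsilon)=1.\qquad\square$$

**Proposition 5.4.** *Let $N\ge3$. Suppose that, for an index $j$ and a sign $\gamma=\pm1$,*

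$$\gamma d_j<0,\qquad\gamma d_i>0\quad(i\ne j),\qquad\gamma\Big(1+\sum_{i=1}^N\frac1{d_i}\Big)>0.$$

*Then $s(\Sigma)>s_{\rm ell}(\Sigma)$ for some diagonal $\Sigma$ with $\gamma\Sigma>0$.*

*Proof.* Below, $i$ runs over the indices different from $j$. Put $h=(\sum_i1/d_i)^{-1}$ and $v_i=h/d_i$. Then $h>-1$, $v_i>0$, and $\sum_i v_i=1$. As $N\ge3$, there are numbers $a_i>0$ with $\sum_i a_i=1$ and $(a_i)\ne(v_i)$. Let $L=\sum_ia_ie_i\otimes e_i$, and define the diagonal matrix $\Sigma$ by

$$\Sigma_{ii}=\gamma(1+d_ia_i)^2,\qquad\Sigma_{jj}=\gamma b_j(1+h)+\kappa.$$

We first show that $L$ is a best ellipsoid for small $\kappa>0$. By Lemma 5.1(i), it suffices to compare it with diagonal matrices $L'\in\Delta$. Write $t=L'_{jj}$, $u_i=L'_{ii}-a_i$, and $x_i=\gamma(1/d_i+L'_{ii})>0$. Then $\sum_i u_i=-t$, and a direct calculation gives

$$\Phi_\kappa(L'):=\Sigma:(Z(L')-Z(L))=-\gamma t-\sum_i\frac{u_i^2}{x_i}+\frac{\Sigma_{jj}\,t}{1+d_jt}.$$

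We have $\sum_i x_i=\gamma(1/h+1-t)$. The Cauchy–Schwarz inequality $\sum_i u_i^2/x_i\ge t^2/\sum_i x_i$ therefore yields

$$\Phi_0(L')\le\frac{\gamma(d_j+b_jh)(1+h)\,t(1-t)}{(1+d_jt)(1+h(1-t))}.$$

Now $d_j+b_jh=d_jh(1+1/d_j+1/h)$ and $d_jh<0$. By hypothesis, the right side is then at most $-ct(1-t)$ for some $c>0$. At $t=1$ we have $u_i=-a_i$ and $x_i=\gamma/d_i$. Since $(a_i)\ne(v_i)$, the Cauchy–Schwarz inequality is strict there, and $\Phi_0(e_j\otimes e_j)<0$.

By continuity, $\Phi_0\le-c't$ on the whole simplex, with $c'>0$. Hence $\Phi_\kappa=\Phi_0+\kappa t/(1+d_jt)\le0$ for small $\kappa>0$. Fix such a $\kappa$, with $\gamma\Sigma>0$.

Next apply Lemma 5.2 with $\eta=e_j$ and $Y=\tau\sum_iv_ie_i\otimes e_i$, for a small $\tau>0$. The matrix $X$ is diagonal, with $X_{ii}=-\tau^2(1+h)v_i$ and $X_{jj}=\tau^2/b_j$. The derivative of $Z$ at $L$ in the direction $X$ is $K_LXK_L^t$, and

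$$\Sigma:K_LXK_L^t=\tau^2\Big(\frac{\Sigma_{jj}}{b_j}-\gamma(1+h)\Big)=\frac{\tau^2\kappa}{b_j}>0.$$

So $\Sigma:Z(L_\varepsilon)>\Sigma:Z(L)=s_{\rm ell}(\Sigma)$ for small $\varepsilon$. $\square$

The third construction can be pictured as a plate of $B$ with normal $e_j$, perforated by fine cylinders of $A$ parallel to $e_j$.

**Proposition 5.5.** *Suppose that the $d_i$, $i\ne j$, have the same sign. Define*

$$\beta=1+\Big(\sum_{i\ne j}\frac{b_i}{1-b_i}\Big)^{-1}>0,\qquad\theta=\frac1{1+\sqrt{\beta b_j}},$$

$$L_*=\theta\,e_j\otimes e_j+(1-\theta)\sum_{i\ne j}\frac{1-\beta}{\beta d_i}\,e_i\otimes e_i.$$

*Then $Z(L_*)\in\mathcal Z$ and*

$$B:Z(L_*)=\frac{2\sqrt{b_j}}{\sqrt{b_j}+\sqrt\beta}.\tag{5.1}$$

*Proof.* The matrix $Z'=\sum_{i\ne j}(1-\beta)d_i^{-1}e_i\otimes e_i$ is nonnegative and satisfies $B:Z'=1$. Hence $Z'=Z(L')$ with $L'\in\mathcal I$, and (3.4) gives $L'=Z'/\beta$. By (c), $\sigma_\theta(L')\in\mathcal M_\theta$. Lemma 3.3 with $L=e_j\otimes e_j$ then shows that $Z(L_*)\in\mathcal Z$. Finally,

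$$Z(L_*)=\frac{\theta\,e_j\otimes e_j}{1-\theta+\theta b_j}+\frac{(1-\theta)Z'}{1-\theta+\theta\beta},$$

and the value of $\theta$ gives (5.1). $\square$

We can now prove the main result, with the notation of (1.3).

**Theorem 5.6.** *Let $N\ge2$, $k\ge1$, and let $A\ne B$ be symmetric positive definite. The following are equivalent.*

(i) *For every $C\in\mathcal C_k$ an ellipsoid of some subspace is a best shape, that is,*

$$\sup_TH_T:C=\max_{L\ge0,\ A:L=1}C:(B-A)\big(I+L(B-A)\big)^{-1}.\tag{5.2}$$

(ii) *$(\mathrm S_k^+)$ or $(\mathrm S_k^-)$ holds.*

*Proof.* Take $A=I$ and $B=\operatorname{diag}(b_1,\dots,b_r,1,\dots,1)$, and let $V_0$ be the range of $D$. By (3.6), assertion (i) says that $s(\Sigma)=s_{\rm ell}(\Sigma)$ for every $\Sigma\in\mathcal C_k$ supported in $V_0$.

Assume (ii), and take such a $\Sigma$. It has at most $n$ positive eigenvalues. If it is not negative definite, we apply Proposition 4.2 to $Z=P^{V_0}Z_TP^{V_0}$, which is allowed by (4.2).

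If $\Sigma$ is negative definite, then $n=N$, and we apply Proposition 4.3 to $Z_T=Z(L)$. Under $(\mathrm S_k^+)$,

$$\Sigma:Z_T\le s_{\rm lam}(\Sigma)\,B:Z_T\le s_{\rm lam}(\Sigma).$$

Under $(\mathrm S_k^-)$, we have $Z_T\ge Z(L/\operatorname{tr}L)$, so $\Sigma:Z_T\le s_{\rm ell}(\Sigma)$. This proves (i).

Now suppose that (ii) fails. By section 2, $n\ge2$ and $r\ge3$. We construct $\Sigma$ in a coordinate subspace $V\subset V_0$, on which $D$ is invertible. A shape in $V$ is also a shape in $\mathbf R^N$, with the same $Z_T$. Whenever $V\ne\mathbf R^N$, our $\Sigma$ will have a positive eigenvalue. By Lemma 5.1(ii), it is then enough to prove $s>s_{\rm ell}$ within $V$.

*Case 1: $b_1b_2<1<b_{r-1}b_r$.* Let $V$ be spanned by $e_1,e_2,e_{r-1},e_r$. Its dimension is three or four. Consider the planes

$$W_\alpha=\operatorname{span}\{\cos\alpha\,e_1+\sin\alpha\,e_r,\ \cos\alpha\,e_2+\sin\alpha\,e_{r-1}\},\qquad0\le\alpha\le\pi/2.$$

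For some $\alpha\in(0,\pi/2)$ we have $\det B_{W_\alpha}=1$. This plane is not invariant, because $b_1\ne b_r$. Proposition 5.3 provides $\Sigma$ with two positive and at most two negative eigenvalues, so $\Sigma\in\mathcal C_k$.

In the two remaining cases $n\ge3$, since $n=2$ would give $\nu=1$ and (ii) would hold. We take $\dim V=n$, so that $\Sigma\in\mathcal C_k$ automatically.

*Case 2: $b_1b_2\ge1$.* Here $b_2>1$. By (2.1), the failure of $(\mathrm S_k^+)$ means

$$b_1<1,\qquad\nu+\sum_{i\le n}\frac1{d_i}>0.$$

If $n<N$, apply Proposition 5.4 in $V=\operatorname{span}\{e_1,\dots,e_n\}$, with $j=1$ and $\gamma=1$.

If $n=N$, apply Proposition 5.5 with $j=1$. We have

$$\frac1{\beta-1}=-(N-1)-\sum_{i\ge2}\frac1{d_i}<\frac1{d_1}<0.$$

Thus $\beta>b_1$, and $B:Z(L_*)<1$. By Lemma 5.1(iii), $B:Z(L)\ge1$ on $\Delta$. So $\Sigma=-B$ has the required property.

*Case 3: $b_{r-1}b_r\le1$.* Here $b_{r-1}<1$, and the failure of $(\mathrm S_k^-)$ means

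$$b_r>1,\qquad\nu+\sum_{i=r-n+1}^r\frac{b_i}{1-b_i}>0.\tag{5.3}$$

If $n<N$, apply Proposition 5.5 in $V=\operatorname{span}\{e_{r-n+1},\dots,e_r\}$, with $j=r$. Inequality (5.3) reads $1/(\beta-1)>1/(b_r-1)$. Thus $\beta<b_r$, and $B:Z(L_*)>1$. By Lemma 5.1(iii), we can take $\Sigma=B_V$.

If $n=N$, then (5.3) reads $1+\sum_i1/d_i<0$. Proposition 5.4 applies with $j=N$ and $\gamma=-1$. $\square$

An example in [4, Remark 4.17] shows that $\dim W=1$ is not always the best choice. We can say exactly when it is.

**Corollary 5.7.** *If $n<N$, a layer is a best shape for every $C\in\mathcal C_k$ if and only if $(\mathrm S_k^-)$ holds. If $n=N$, this happens if and only if $N=2$ and $\det A=\det B$.*

*Proof.* For the disk $L=\frac12(e_i\otimes e_i+e_j\otimes e_j)$ we have

$$B:Z(L)-1=\frac{b_ib_j-1}{(1+b_i)(1+b_j)}.\tag{5.4}$$

Let $n<N$. Sufficiency follows from Proposition 4.2(ii). Conversely, suppose that layers are always best and that $(\mathrm S_k^-)$ fails. Then $n\ge2$, and Theorem 5.6 gives $(\mathrm S_k^+)$. It follows that $b_{r-1}b_r>1$: for $r\ge3$ because $b_2>1$, and for $r=2$ because $(\mathrm S_k^-)$ fails. Take $\Sigma=B_V$ with $V=\operatorname{span}\{e_{r-1},e_r\}$. By (5.4), $s_{\rm ell}(\Sigma)>1=s_{\rm lam}(\Sigma)$, a contradiction.

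Let $n=N$. If layers are always best, the choices $\Sigma=\pm B$ and (5.4) give $b_ib_j=1$ for all $i\ne j$. Since no $b_i$ equals $1$, this forces $N=2$. Conversely, if $N=2$ and $b_1b_2=1$, both conditions $(\mathrm S_2^\pm)$ hold. Proposition 4.3 then gives $B:Z=1$ on $\mathcal Z$, so $s=s_{\rm lam}$. $\square$

## 6. Applications

We first return to problem (1.1). Following [4], let $K_A$ be the cone of a.e. limits of uniformly bounded quotients $(A_\varepsilon-A)/\varepsilon$, with $A_\varepsilon\in M(\Omega)$, and let $\bar K_A$ be its weak-$*$ closure.

**Proposition 6.1.** *Let $M(\Omega)$ be local and closed for the $H$-convergence, and let $A,B\in M(\Omega)$. Every measurable $H$ whose value at a.e. $x$ lies in the set $\mathcal P$ of the pair $(A(x),B(x))$ belongs to $\bar K_A$. If $A$ solves (1.1), then*

$$D:C+s(-DCD)\le0\quad\text{a.e. in }\Omega.\tag{6.1}$$

*Proof.* Each $H_T$ is a continuous function of the pair of matrices, which ranges over a compact set. By separability, there is a sequence of shapes $T_m$ for which these functions are uniformly dense among all the $H_T$.

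We use three results of [4]. Each $H_{T_m}$ belongs to $K_A$ (Theorem 4.5). A finite sum of elements of $K_A$ multiplied by characteristic functions of disjoint measurable sets belongs to $K_A$ (Proposition 4.2). At a solution, $H:C\le0$ a.e. for every $H\in\bar K_A$ (Proposition 4.4).

Given $\varepsilon>0$, partition $\Omega$ into sets $\Omega_m$ according to the first $m$ with $|H-H_{T_m}|<\varepsilon$. The partial sums of $\sum_m\chi_{\Omega_m}H_{T_m}$ lie in $K_A$ and converge weakly-$*$ to a function within $\varepsilon$ of $H$. Hence $H\in\bar K_A$. Taking the supremum over $m$ in $H_{T_m}:C\le0$ gives (6.1). $\square$

In particular, all the directions constructed above are admissible. Where $(\mathrm S_k^+)$ or $(\mathrm S_k^-)$ holds, the left side of (6.1) is the finite-dimensional maximum (5.2), and no corrector has to be computed.

Our second application describes the whole set of directions. It also extends the theorem of [6] on mixtures with fixed proportions as far as its statement remains true.

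**Theorem 6.2.** *If $B-A$ is invertible, the following are equivalent.*

(i) *The list of eigenvalues of $A^{-1}B$, or that of $B^{-1}A$, belongs to $\Gamma_{N-1}$.*

(ii) *$\mathcal M_\theta=\sigma_\theta(\mathcal R)$ for every $\theta\in(0,1)$.*

(iii) *$\mathcal P=\{((B-A)^{-1}+L)^{-1}:\ L\in\mathcal R\}$.*

*Proof.* Lemma 3.4 gives the inclusions $\supset$ in (ii) and (iii) for every pair.

Assume (i). By the last assertion of (c) and Lemma 3.2, every element of $\mathcal M_\theta$ is $\sigma_\theta(L)$ for some $L\in\mathcal I$. By Lemma 3.3, $Z((1-\theta)L+\theta L_0)\in\mathcal Z$ for $L_0\in\Delta$. Proposition 4.3 then gives $A:L\le1$ under $(\mathrm S_N^+)$, and $A:L\ge1$ under $(\mathrm S_N^-)$.

Now exchange $A$ and $B$. This exchanges the two conditions and, by (3.5), it exchanges $L$ and $Z(L)$. So we also have $B:Z(L)\ge1$ under $(\mathrm S_N^+)$, and $B:Z(L)\le1$ under $(\mathrm S_N^-)$. Thus $L\in\mathcal R$, and (ii) holds.

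Assume (ii). The proof of [4, Theorem 4.5] shows that periodic repetition of small copies of $T$ gives matrices $A_\theta\in\mathcal M_\theta$ with $(A_\theta-A)/\theta\to H_T$ as $\theta\to0$. These quotients equal $H((1-\theta)L_\theta)$ with $L_\theta\in\mathcal R$. As $\mathcal R$ is compact, (iii) follows.

Finally, (iii) and Lemma 3.4 give $\mathcal Z\subset\operatorname{conv}Z(\Delta)$, so $s=s_{\rm ell}$. Theorem 5.6 with $k=N$ yields (i). $\square$

The last two results do not assume the criterion. The first shows that the perforated plate can be exactly optimal.

**Theorem 6.3.** *Let $A=I$ and $B=\operatorname{diag}(b_1,\dots,b_N)$, with $b_i<1$ for $i<N$. Define $\beta$ and $L_*$ as in Proposition 5.5 with $j=N$, and assume $b_N>\beta$. Then*

$$s(B)=\frac{2\sqrt{b_N}}{\sqrt{b_N}+\sqrt\beta}.$$

*Thus $H(L_*)$ maximizes $H:C$ over $\mathcal P$ for $C=-D^{-1}BD^{-1}$.*

*Proof.* Put $\rho=\sqrt{\beta/b_N}<1$. By (5.1), we only have to show that $B:Z_T\le2/(1+\rho)$. Change variables so that $B=I$ and $A=\operatorname{diag}(1/b_i)$, and take $Q=I$ in (3.2). With $u=\sum_{i<N}G_{ii}$ and $v=G_{NN}$, define

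$$\psi(G)=u^2+2\rho uv+v^2+\sum_{i<l<N}(G_{il}-G_{li})^2+\sum_{i<N}\big(G_{iN}^2+G_{Ni}^2-2\rho G_{iN}G_{Ni}\big).$$

The difference $\psi(G)-|G|^2$ is a linear combination of $2\times2$ minors, so its integral vanishes. Hence

$$\operatorname{tr}Z_T=\int\big[(\sigma-I)G:G+\psi(G)\big].$$

The definition of $\beta$ gives $1/b_i\ge\beta$ for $i<N$ and, by the Cauchy–Schwarz inequality, $\sum_{i<N}(1/b_i-1)G_{ii}^2\ge(\beta-1)u^2$. Outside $T$, the integrand is therefore at least

$$\Big(\sqrt\beta\,u+\frac v{\sqrt{b_N}}\Big)^2+\sum_{i<N}\Big(\sqrt\beta\,G_{iN}-\frac{G_{Ni}}{\sqrt{b_N}}\Big)^2\ge0.$$

In $T$ it equals $\psi(G)\ge\frac{1+\rho}2(u+v)^2$. Jensen's inequality now gives $\operatorname{tr}Z_T\ge\frac{1+\rho}2(\operatorname{tr}Z_T)^2$. $\square$

For instance, if $B=\operatorname{diag}(1/49,1/49,49)$, then $s_{\rm ell}(B)=1$ by Lemma 5.1(iii), whereas $s(B)=7/6$. For $C\le0$, a loss of this kind is bounded independently of the materials.

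**Theorem 6.4.** *For all symmetric positive definite $A,B$ and every negative semidefinite $C$,*

$$s(-DCD)\le2\,s_{\rm ell}(-DCD).$$

*No smaller constant is valid in all dimensions.*

*Proof.* Take $A=I$ and $B$ diagonal, and put $\Sigma=-DCD\ge0$. Let $V_+$ and $V_-$ be spanned by the $e_i$ with $b_i>1$ and $b_i<1$, respectively. Put $\Sigma_\pm=P^{V_\pm}\Sigma P^{V_\pm}$. Proposition 4.2(i) applies in $V_+$ and Proposition 4.2(ii) applies in $V_-$, with $m$ equal to the dimension. Since $\Sigma$ is nonnegative and supported in $V_+\oplus V_-$, (4.2) gives

$$\Sigma:Z_T\le\Sigma_+:Z^{V_+}+\Sigma_-:Z^{V_-}\le s_{\rm ell}(\Sigma_+)+s_{\rm ell}(\Sigma_-).$$

By Lemma 5.1(ii), each of the last two terms is either zero or attained at some $L$ supported in $V_\pm$. So each is at most $s_{\rm ell}(\Sigma)$.

For the sharpness, take $B=\operatorname{diag}(1/b,\dots,1/b,b)$ with $b>1$, and $\Sigma=B$. Then $s_{\rm ell}(B)=1$ and $\beta=1+(b-1)/(N-1)$. As $b\to\infty$, the value (5.1) tends to $2/(1+(N-1)^{-1/2})$. This tends to $2$ as $N\to\infty$. $\square$
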